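# Bad Values, Arbitrary Behavior: Robustness to Misspecification Is Undecidable in Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms that act on a least-squares reward model often find the optimal policy even when the model is wrong. Several sufficient conditions for this are known. We determine how complicated the exact condition is for finite linear contextual bandits. With diverse features, and ties aside, the reward vectors on which all least-squares algorithms learn form a computable union of open boxes. Our main theorem is a converse: every such subset of a cube, in any dimension, is an affine slice of the robust region of some two-action bandit. Inside the set, $\epsilon$-greedy has regret $O(\sqrt T)$, and LinUCB and Thompson sampling have bounded regret. Outside it, each has linear regret with probability as close to one as desired. In particular, for one fixed feature map and context distribution, it is undecidable whether these algorithms learn a given reward vector.

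## 1 Introduction

Most value-based algorithms fit a parametric model to their past observations and then act almost greedily on the fit. The model is rarely correct. Worst-case theory says that this can cost regret linear in time (Ghosh et al., 2017; Lattimore et al., 2020). Yet a wrong model may still rank the actions correctly.

Banerjee and Gopalan (2023) asked on which instances unmodified algorithms learn the optimal policy despite misspecification. They found a polyhedral set of such instances, the *robust observation region*, on which every weighting of the data yields the right ranking. This condition is only sufficient, because an algorithm generates particular weightings and may recover from a wrong ranking. What is the whole set of robust instances?

We answer this question for finite contextual bandits with diverse features.

1. **An exact condition (Theorem 1).** Ties aside, all least-squares algorithms learn an instance if and only if all orbits of a deterministic greedy dynamics converge to the optimal policy. Every such instance has a finite certificate, which also covers nearby instances. The robust region is therefore *effectively open*.

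2. **Universality (Theorem 2, the main result).** Every effectively open subset of $[0,1]^k$ is an affine slice of a robust region. On this slice, greedy, $\epsilon$-greedy, LinUCB and Thompson sampling succeed together and fail together. The result holds with two actions, i.i.d. contexts, any $1$-sub-Gaussian noise and no warm start.

3. **Undecidability (Corollaries 1 and 2).** No algorithm decides whether these methods have sublinear regret, even with the features and context distribution fixed. When $\epsilon$-greedy has regret $O(\sqrt T)$, no computable function of the instance bounds the constant.

Thus the known sufficient conditions cannot be completed to a decidable criterion. This remains true when the optimal policy is representable and is the unique greedy policy for the model fitted to its own data.

**Illustrative Example.** Fix vectors $h,m$ and a small $\lambda>0$. Take two equally likely contexts $x_\pm$, actions $\sigma=\pm1$, and

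$$\phi(x_\pm,\sigma)=\pm m+\sigma\lambda h,\qquad \mu(x_+,\sigma)=\sigma(1+\lambda),\qquad \mu(x_-,\sigma)=\sigma\lambda .$$

A greedy learner plays $\sigma=\operatorname{sgn}(h^\top\hat\theta)$ in both contexts. Summing over the pair gives

$$\sum\phi\phi^\top=2mm^\top+2\lambda^2hh^\top,\qquad \sum\phi\mu=\sigma m+\lambda(1+2\lambda)h .$$

The design matrix does not depend on the action, but the response does. This cannot happen in a realizable model. The pair acts as a *relay*: it reads the estimate along $h$ and pushes it along an unrelated direction $m$. We build a computer from such relays. Its memory is the least-squares estimate, whose precision grows as the noise averages out.

### 1.1 Related Work

**Misspecified bandits.** One line of work bounds the regret by a term linear in time and in the approximation error (Lattimore et al., 2020; Foster et al., 2020). A second gives conditions for sublinear regret, either by comparing the error with the gaps (Liu et al., 2023; Zhang et al., 2023) or geometrically (Banerjee and Gopalan, 2023). For finite *realizable* classes, Slivkins et al. (2025) characterize the success of the greedy algorithm by a finitely checkable condition. Corollary 1 rules out an analogue for misspecified linear classes.

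**Learning dynamics.** Differential inclusions (Benaïm et al., 2005) describe the limiting behavior of misspecified Bayesian learners (Esponda et al., 2021) and of linear Q-learning with $\epsilon$-greedy exploration (Gopalan and Thoppe, 2022). These works exhibit traps and oscillations. Dai et al. (2026) classify misspecified Thompson sampling with two arms and two models. Theorem 1(a) applies the differential-inclusion method.

**Computation by dynamical systems.** We borrow the encoding of stacks in saturated linear networks from Siegelmann and Sontag (1995). The recursion that tames arbitrary initial configurations is an idea of Hooper (1966). Blondel et al. (2001) used Hooper's theorem to prove that stability of saturated networks is undecidable. Asarin et al. (1995) simulated Turing machines with piecewise-constant vector fields. Andrade et al. (2023) proved that reachability is undecidable for replicator dynamics in games. Those systems are deterministic, and persistent noise is known to reduce analog computers to finite automata (Maass and Orponen, 1998). Here the computation is carried out by a stochastic learner whose update rule and initialization we cannot choose.

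## 2 Problem Statement and Results

### 2.1 Contextual Linear Bandits

**Problem Statement.** There are finitely many contexts and actions, features $\phi(x,a)\in\mathbb R^d$, and arbitrary mean rewards $\mu(x,a)$. In round $t$ a context $X_t$ is drawn independently from a distribution $(p_x)$ of full support. The learner picks $A_t$ and observes $Y_t$, which is $\mu(X_t,A_t)$ plus conditionally centered $1$-sub-Gaussian noise. Zero noise is allowed. The regret is

$$\mathrm{Reg}_T=\sum_{t\le T}\big(\max_a\mu(X_t,a)-\mu(X_t,A_t)\big).$$

With $\phi_t=\phi(X_t,A_t)$, put

$$V_t=\rho I+\sum_{u\le t}\phi_u\phi_u^\top,\qquad \hat\theta_t=V_t^{-1}\sum_{u\le t}\phi_uY_u.$$

We write $|\cdot|$ for the supremum norm.

**Definition 1 (Least-Squares Learner).** An algorithm is a *least-squares learner with constant $C\ge1$* if $0\le\rho\le C$ and there are numbers $\epsilon_t\le Ct^{-1/4}$ with the following property. Given the past and $X_t$, with probability at least $1-\epsilon_t$,

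$$\phi_t^\top\hat\theta_{t-1}\ \ge\ \max_a\phi(X_t,a)^\top\hat\theta_{t-1}-\frac{Ct^{1/4}}{\sqrt{\lambda_{\min}(V_{t-1})}} .\tag{1}$$

An action violating (1) is *exploratory*. If $V_{t-1}$ is singular, (1) imposes nothing.

**Remark.** This class contains:

- greedy, with $\epsilon_t=0$;
- $\epsilon$-greedy, with $\epsilon_t=t^{-1/2}$;
- LinUCB with a polylogarithmic radius, with $\epsilon_t=0$;
- Gaussian linear Thompson sampling with polylogarithmic variance inflation, with summable $\epsilon_t$.

Finitely many forced rounds are allowed. In each case $C$ depends only on the features and the tuning.

Let $\Pi$ be the polytope of randomized policies. For $\alpha\in\Pi$ set $\Sigma(\alpha)=\mathbb E_\alpha[\phi\phi^\top]$ and $\psi(\alpha)=\mathbb E_\alpha[\phi\mu]$. The features are *diverse* if every $\Sigma(\alpha)$ is invertible. In that case $\theta(\alpha)=\Sigma(\alpha)^{-1}\psi(\alpha)$ is the model fitted to the data of $\alpha$. We call $\mu$ *tie-free* if it has a unique optimal policy $\pi^*$ and $\theta(\pi^*)$ has a unique greedy policy.

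**Definition 2 (Robust Region).** A *greedy orbit* is a curve $\alpha:[1,\infty)\to\Pi$ with

$$t\,\alpha(t)=\alpha(1)+\int_1^t\beta(u)\,du,\tag{2}$$

where $\beta(u)\in\Pi$ is greedy for $\theta(\alpha(u))$ for almost every $u$. The *robust region* $\mathcal D$ consists of the tie-free $\mu$ for which every greedy orbit converges to $\pi^*$.

The robust observation region lies in $\mathcal D$, since there $\beta\equiv\pi^*$.

**Definition 3 (Effectively Open Set).** A subset of Euclidean space is *effectively open* if it is the union of a computable sequence of open, possibly empty, boxes with rational corners. An effectively open subset of $[0,1]^k$ is the intersection of such a set with the cube.

**Theorem 1 (Characterization, Proof in Appendix A).** Suppose the features are diverse.

- (a) If $\mu\in\mathcal D$, every least-squares learner has $\mathbb E\,\mathrm{Reg}_T=O(1+\sum_{t\le T}\epsilon_t)$.
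- (b) If $\mu$ is tie-free and $\mu\notin\mathcal D$, some least-squares learner has $\limsup_T\mathbb E\,\mathrm{Reg}_T/T>0$.
- (c) If the features and context probabilities are rational, $\mathcal D$ is effectively open.

The failing learner in (b) is built for the purpose. In the next theorem the standard algorithms themselves fail.

### 2.2 Universality of Robust Regions

**Theorem 2 (Universality, Proof in Appendices B–D).** Let $U\subseteq[0,1]^k$ be effectively open and let $\delta\in(0,1)$. There is a rational feature map with two actions and $\|\phi\|_2\le1$ such that, for every $C$, there are a rational context distribution and a rational affine family of rewards $(\mu_s)_{s\in[0,1]^k}$ with the following properties.

The features are diverse. All $\mu_s$ have the same unique optimal policy $\pi^*$, and it is the unique greedy policy for $\theta(\pi^*)$. Moreover:

- (a) If $s\in U$, every least-squares learner has $\mathbb E\,\mathrm{Reg}_T=O(1+\sum_{t\le T}\epsilon_t)$ on $\mu_s$.
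- (b) If $s\notin U$, every least-squares learner with constant $C$ has $\liminf_T\mathrm{Reg}_T/T>0$ on $\mu_s$ with probability at least $1-\delta$.

In particular, by Theorem 1, $\{s:\mu_s\in\mathcal D\}=U$.

**Remark.** The proof makes the learner search for a box of $U$ that contains $s$. The learner is released to the optimal policy when it finds one. Part (a) requires the search to work from *every* state into which early noise may throw the estimate. Part (b) requires it to run forever without a false positive.

**Corollary 1 (Undecidability).** Fix one of the four algorithms above, with its tuning. There are a feature map and a context distribution for which no procedure, given a rational $\mu$, distinguishes these two cases:

- the expected regret is $O(\sqrt T)$;
- the regret is linear with probability at least $0.99$.

*Proof.* Let $U$ be the union of the intervals $(\tfrac23 2^{-i},\tfrac43 2^{-i})$ over those $i\ge1$ for which the $i$-th Turing machine halts. The instance $\mu_{2^{-i}}$ is in the first case if that machine halts, and in the second otherwise. ∎

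Every decidable sufficient condition for sublinear regret therefore misses infinitely many instances with regret $O(\sqrt T)$.

**Corollary 2 (No Computable Regret Bound).** Consider $\epsilon$-greedy with $\rho=1$, fixed tie-breaking and noiseless rewards. No total computable function $f$ of the rational instance satisfies $\mathbb E\,\mathrm{Reg}_T\le f\sqrt T$ for all $T$ on every instance with regret $O(\sqrt T)$.

*Proof.* The number $\mathbb E\,\mathrm{Reg}_T$ is computable. Given $f$, we could search on $\mu_{2^{-i}}$ for a $T$ that violates the bound. The search ends exactly when machine $i$ does not halt, so non-halting would be computably enumerable. ∎

**Corollary 3 (Rational Instances Can Mislead).** There is a segment $(\mu_s)_{s\in[0,1]}$ on which $\epsilon$-greedy has regret $O(\sqrt T)$ at every rational $s$, but linear expected regret on a set of measure at least $0.99$.

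*Proof.* Let $U$ cover the $i$-th rational by an interval of length $2^{-i}/100$. ∎

### 2.3 Markov Decision Processes and Bayesian Learners

A contextual bandit is an MDP of horizon one. On it, fitted Q-iteration that collects its own data $\epsilon$-greedily is exactly the $\epsilon$-greedy algorithm. Prepending stages in which actions have no effect gives any horizon. So Corollary 1 holds for this method too. Banerjee and Gopalan's MDP theorem uses a fixed behavior policy, where the feedback that we exploit is absent.

A myopic Bayesian with a centered isotropic Gaussian prior and a Gaussian linear model is greedy for $\hat\theta_t$. In Theorem 2, $\pi^*$ is a strict Berk–Nash equilibrium (Esponda and Pouzo, 2016) for this agent. It is therefore undecidable whether the agent settles on a given strict equilibrium with probability one or with probability at most $\delta$.

## 3 Conclusion

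With diverse features, robustness to misspecification can always be certified when it holds, but it cannot be decided. Affine slices of robust regions are exactly as complicated as effectively open sets.

Our instances are engineered. They have large dimension, large approximation error and one rare context with large rewards. We do not claim that failure persists under perturbations that leave the affine family. Whether robustness is decidable for non-contextual linear bandits remains open.

## Appendix A. Proof of Theorem 1

For $t\in[u-1,u)$, let $\beta(t)\in\Pi$ be the law of the action in round $u$, given the past and the context, after any exploratory action is replaced by a greedy one. Put $\alpha(t)=t^{-1}\int_0^t\beta$. At a real time $t$, statistics such as $V_t$ are evaluated at $\lfloor t\rfloor$.

**Lemma 1 (Concentration).** For each $t_1$ there is an event $\mathcal G(t_1)$, of probability $1-O(e^{-c\sqrt{t_1}})$, on which for all $t\ge t_1$

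$$V_t=t\Sigma(\alpha(t))+O(t^{3/4}),\qquad \sum_{u\le t}\phi_uY_u=t\psi(\alpha(t))+O(t^{3/4}),$$

and each pair $(x,a)$ has been played $tp_x\alpha(t)(a|x)+O(t^{3/4})$ times.

*Proof.* Apply Azuma's inequality with deviation $t^{3/4}$ to each martingale part, and sum the failure probabilities over $t\ge t_1$. Replacing exploratory actions changes the predictable parts by $O(\sum_{u\le t}\epsilon_u)=O(t^{3/4})$. ∎

Define the predicted loss of a policy $\beta$ by

$$\Gamma_\mu(\alpha,\beta)=\mathbb E_{(x,a)\sim\beta}\big[\max_{a'}\phi(x,a')^\top\theta(\alpha)-\phi(x,a)^\top\theta(\alpha)\big].$$

It is nonnegative, locally Lipschitz in all arguments and linear in $\beta$. It vanishes exactly when $\beta$ is greedy for $\theta(\alpha)$.

**Lemma 2 (Compactness).** Let $\mu_n\to\mu$ and $L_n\to\infty$. Suppose $(\alpha_n,\beta_n)$ satisfies equation (2) on $[1,L_n]$ and $\sup\Gamma_{\mu_n}(\alpha_n,\beta_n)\to0$. Then a subsequence of $\alpha_n$ converges locally uniformly to a greedy orbit of $\mu$.

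*Proof.* The $\alpha_n$ are $1$-Lipschitz and the $\beta_n$ are bounded. Along a subsequence, $\alpha_n$ converges locally uniformly and $\beta_n$ converges weak-*. Equation (2) passes to the limit. So does $\int\Gamma$ over any bounded interval, by linearity in $\beta$, and its limit is zero. ∎

Greedy orbits exist: apply Lemma 2 to paths that reselect a greedy $\beta$ every $1/n$ time units.

**(a)** Let $\mu\in\mathcal D$. An orbit converging to $\pi^*$ eventually uses only the greedy policy of $\theta(\pi^*)$, so that policy is $\pi^*$. Choose an open ball $\mathcal B$ around $\pi^*$ such that $\pi^*$ is uniquely greedy for $\theta(\alpha)$ on a neighborhood of its closure. By Lemma 2 there are $L,\gamma>0$ such that every path on $[1,L]$ with $\Gamma_\mu\le\gamma$ meets $\mathcal B$.

On $\mathcal G(t_1)$, with $t_1$ large, we have $\hat\theta_t=\theta(\alpha(t))+O(t^{-1/4})$, and the tolerance in (1) is $O(t^{-1/4})$. Hence $\Gamma_\mu(\alpha,\beta)\le\gamma$ after $t_1$. Rescaling time by $t_1$ shows that $\alpha$ enters $\mathcal B$ by time $Lt_1$. From then on $\beta=\pi^*$, and $\alpha$ moves straight toward $\pi^*$.

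So round $t$ has a suboptimal non-exploratory action with probability $O(e^{-c\sqrt{t/L}})$. This is summable, which proves (a).

**(b)** Take an orbit $(\alpha,\beta)$ that does not converge to $\pi^*$. In round $u\ge2$, propose an action drawn from $\int_{u-1}^u\beta$. If all proposals are played, the argument of Lemma 1 gives its conclusions for this $\alpha$, with probability at least $1/2$, for a large $t_1$. On that event all proposals after $t_1$ satisfy (1), provided $C$ is large.

Let the learner play the proposal if $u\le t_1$ or if it satisfies (1), and play greedily otherwise. This is a least-squares learner. On the same event its action frequencies track $\alpha$, so its expected regret is linear along a subsequence.

**(c)** A certificate consists of a rational open box $Q$, a deterministic policy $\pi^*$, a rational open ball $\mathcal B$ around it, and an integer $n$, such that for every $\mu\in Q$:

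1. $\pi^*$ is uniquely optimal, and uniquely greedy for $\theta(\alpha)$ on the closure of $\mathcal B$;
2. $\Gamma_\mu$ is $\sqrt n$-Lipschitz in $\alpha$;
3. there are no $\alpha_n,\dots,\alpha_{n^2}\in\Pi\setminus\mathcal B$ and $\beta_j\in\Pi$ with $(j+1)\alpha_{j+1}=j\alpha_j+\beta_j$ and $\Gamma_\mu(\alpha_j,\beta_j)\le n^{-1/2}$ for all $n\le j<n^2$.

This is a first-order sentence over the reals, so it is decidable by Tarski's theorem.

An orbit avoiding $\mathcal B$, sampled at the times $j/n$, would violate condition 3. An orbit meeting $\mathcal B$ converges to $\pi^*$. Hence a certified box lies in $\mathcal D$.

Conversely, let $\mu\in\mathcal D$, take $\mathcal B$ as in (a), and let boxes $Q_n$ shrink to $\mu$. Conditions 1 and 2 hold for large $n$. If condition 3 failed for all large $n$, interpolation and Lemma 2 would give an orbit of $\mu$ avoiding $\mathcal B$. So the certified boxes cover $\mathcal D$. ∎

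## Appendix B. A Network That Searches from Every Initial State

Let $\operatorname{sat}(x)=\min(1,\max(0,x))$, applied coordinatewise.

**Proposition 1.** Let $U\subseteq[0,1]^k$ be effectively open. There are integers $N$ and $B\ge2$, a number $\xi>0$, a rational point $y^\circ\in[0,1]^N$, and rational affine functions $\ell_i$ with the following property. Define

$$G_s(y)_i=s_i\quad(i\le k),\qquad G_s(y)_i=\operatorname{sat}\ell_i(y)\quad(k<i\le N).$$

For a sequence $y_n\in[0,1]^N$, call $|y_{n+1}-G_s(y_n)|$ its $n$-th error and $y_{n,N}$ its alarm.

- (a) If $s\in U$, there are $n_s$ and $\xi_s>0$ such that every sequence $y_0,\dots,y_{n_s}$ with errors at most $\xi_s$ has alarm at least $3/4$ at some step.
- (b) If $s\notin U$, $|y_0-y^\circ|\le\xi$, and the $n$-th error is at most $\xi(2B)^{-n}$ for all $n$, then the alarm never exceeds $1/4$.

*Proof.* **Registers.** Take $B$ large and odd, and use the digits $1,3,\dots,B-2$ as stack symbols. A register $x\in[0,1]$ has top symbol $j$ if $x\in[j/B,(j+1)/B]$. These intervals are disjoint, and some values have no top symbol. Pushing $j$ is $x\mapsto(x+j)/B$, and popping is the inverse map.

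We also use *output registers* $l_i,r_i$ for $i\le k$, in base $2$ with digits $0,1$. Their tops are never tested. To pop one, the digit must be supplied, and the result is clipped to $[0,1]$. They *display* the box $\prod_i(3l_i-1,3r_i-1)$.

**The enumerator.** Write $U=[0,1]^k\cap\bigcup_jQ_j$ with computable rational open boxes $Q_j\subseteq(-1,2)^k$. Pushing $n$ digits places an output register in a prescribed dyadic interval of length $2^{-n}$, whatever it held before.

Stack machines simulate Turing machines. So there is a non-halting stack machine $\mathsf E$ that pushes finer and finer inner approximations of all the $Q_j$, and enters a state `show` after each. It never pops an output register. Whatever those registers held initially:

- every box shown lies in some $Q_j$;
- each $s\in U$ lies in a box shown within the first $H(s)$ steps, for some finite $H(s)$.

**The recursive machine.** The machine $\mathsf M$ has the registers of $\mathsf E$, a log stack, a call stack, and two stacks $X_0,X_1$ over $\{\bullet,\#\}$. Its main program repeats forever: push $\bullet$ on $X_0$, then call Visit$(0)$. With $X=X_i$ and $Y=X_{1-i}$, the procedure Visit$(i)$ is:

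1. Push $\#$ on $Y$. Start a new copy of $\mathsf E$: save and reset its control state, and push a bottom marker on each of its work stacks.
2. While the top of $X$ is $\bullet$: call Visit$(1-i)$; check that the top of $X$ is $\bullet$; move it to $Y$; perform one step of $\mathsf E$ and log it.
3. While the top of $Y$ is $\bullet$: undo one step of $\mathsf E$ using the log; move the $\bullet$ to $X$; call Visit$(1-i)$; check that the top of $X$ is $\bullet$.
4. Pop $\#$ from $Y$, pop the bottom markers, restore the saved state, and return.

The index $i$ is kept in the finite control and is toggled at each recursive call and return. A failed check or an unexpected symbol leaves no applicable instruction. When a forward step of $\mathsf E$ enters `show`, $\mathsf M$ passes through a special *show state*. We say that $\mathsf M$ *signals* if no instruction applies, or if it is in the show state and the displayed box contains $s$.

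The *block* of $X_i$ is its top run of $\bullet$'s. Consider a call begun at line 1 with an $X$-block of finite length $n$. By induction on $n$, unless it signals, it makes calls on blocks of lengths $0,1,\dots,n-1,n-1,\dots,0$, runs a new copy of $\mathsf E$ for $n$ steps, and returns with all registers restored. On an infinite block it runs $\mathsf E$ forever.

Let $x^\circ$ be the configuration at the start of the main program, with each stack holding one marker pushed on the value $1/2$, and each output register equal to $1/2$. If $s\notin U$, the run from $x^\circ$ never signals.

*Claim. If $s\in U$, the run from every configuration signals.*

Suppose some run does not. Then every call begun during the run has a block shorter than $H(s)$, and returns. The run cannot enter the main program, whose blocks grow without bound.

Consider the frames inherited from the initial configuration. In such a frame, each pass of loop 2 calls Visit on the $Y$-block and then lengthens it. Each pass of loop 3 shortens that block and calls Visit on it. So both loops end and the frame returns. Hence infinitely many inherited frames are resumed, one after another.

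Moves and completed calls preserve the sum of the two block lengths. Suppose a resumed frame leaves loop 3 with sum $b$, so that its $X$-block has length $b$. Its parent resumes with a $Y$-block of length $b$ and, by the check, a nonempty $X$-block. So $b$ strictly increases from frame to frame. But a frame resumed in either loop with a $Y$-block of length $b\ge1$ goes on to make a call on a block of length at least $b-1$. This is impossible once $b>H(s)$, which proves the claim.

**A continuous map.** Encode the control states by disjoint closed intervals in one more register. Each instruction sets that register to the midpoint of the next interval. An instruction is then an affine map $f_P$ on a closed box $P$, and these boxes are disjoint. For a large rational $\kappa$, put

$$f(x)=\max_P\operatorname{sat}\big(f_P(x)-\kappa\operatorname{dist}(x,P)\big),$$

$$F_s(x)=\max\Big\{\operatorname{dist}\big(x,\textstyle\bigcup P\big),\ \displaystyle\max_{P\text{ show}}\big[\min_i\min(s_i-3l_i+1,\,3r_i-1-s_i)-\kappa\operatorname{dist}(x,P)\big]\Big\}.$$

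The first formula is coordinatewise. On each box, $f$ executes the instruction. Also $F_s\ge0$, and $F_s>0$ exactly when $\mathsf M$ signals. Add two coordinates $u,a\in[0,1]$ and define

$$g_s(x,u,a)=\big(f(x),\ u/2,\ \operatorname{sat}(2a+F_s(x)-u)\big),\qquad v^\circ=(x^\circ,1,0).$$

Let $s\in U$. By the claim and compactness, there are $n_1$ and $c\in(0,1)$ such that every $f$-orbit has $F_s\ge c$ within $n_1$ steps. Once $u\le c/4$, such a step makes $a\ge3c/4$. Afterwards $a$ grows by at least $c/2$ per step until it equals $1$. So $a=1$ after a uniformly bounded number of steps.

Let $s\notin U$. Consider an approximate $g_s$-orbit that starts within $\xi'$ of $v^\circ$ and has $n$-th error at most $\xi'(2B)^{-n}$. After $n$ steps, a register consists of at most $n+1$ digits pushed on a base value. Perturbing it by $\varepsilon$ amounts to keeping those digits and changing the base value by at most $B^{n+1}\varepsilon$. These changes sum to $O(\xi')$.

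For small $\xi'$, every base value therefore stays in $(0,1)$, and the control register stays in the correct interval. The symbolic run is exact, and $F_s=0$ throughout. Moreover $u_n\ge2^{-n-1}$. By induction $2a_n<u_n$, so $a_{n+1}$ is at most the $n$-th error.

**One layer.** The map $g_s$ is built from rational affine maps, maxima and minima, so a rational ReLU network computes it. On a bounded domain the hidden units can be rescaled to lie in $[0,1]$. Thus $g_s(v)=\Psi_L\circ\dots\circ\Psi_1(v,s)$, where each $\Psi_j$ is $\operatorname{sat}$ of a rational affine map. For $y=(y^0,\dots,y^L)$ set

$$G_s(y)=\big(s,\ \Psi_1(y^L,y^0),\ \Psi_2(y^1),\ \dots,\ \Psi_L(y^{L-1})\big).$$

The last coordinate is $a$. Let $y^\circ$ have $y^0=0$ and $y^L=v^\circ$, with the partial results of computing $g_0(v^\circ)$ in between. Note that $g_0(v^\circ)=g_s(v^\circ)$.

Along each residue class of times modulo $L$, the block $y^L$ follows an approximate $g_s$-orbit, with errors larger by at most a constant factor. In (b) these orbits start near $v^\circ$ or $g_s(v^\circ)$, so (b) holds for small $\xi$. Part (a) holds for exact orbits, and extends to small errors by uniform continuity. ∎

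## Appendix C. Running the Network on Relays

A *relay system* has a state $S$ with $S_0=t$, and evolves by

$$S'=b(s)+\sum_jg_j(s)\,\sigma_j\,m_j.\tag{3}$$

Ideally $\sigma_j=\operatorname{sgn}(h_j^\top S)$. The vectors $h_j,m_j$ are rational. The functions $b$ and $g_j\in[1,2]$ are rational and affine in $s$, with $b_0=1$ and $m_{j,0}=0$. Relay $j$ is *aligned* if $h_j$ is a signed coordinate vector, $m_j$ is a multiple of $h_j$, and $g_j=1$.

**Definition 4 ($\eta$-Path).** An $\eta$-path is a solution of (3) on $[1,\infty)$, with measurable $|\sigma_j|\le1+\eta$, together with a nondecreasing function $e>0$, such that

$$\sigma_j(t)=\operatorname{sgn}h_j^\top S(t)\ \text{ whenever }|h_j^\top S(t)|>e(t),\qquad e(t)\le\eta\big(t^{4/5}+W(t)\big).$$

Here relay $j$ is called *undecided* when $|h_j^\top S|\le e$, and $W(t)$ is the amount of time in $[1,t]$ during which some non-aligned relay is undecided. In particular $e(t)\le2\eta t$.

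**Proposition 2.** For every effectively open $U$ there are a relay system, an aligned relay $j_0$, a rational state $S^\circ$ with $S^\circ_0=1$, and $\eta\in(0,1)$ such that:

- (i) $h_j^\top\big(b(s)+\sum_ig_i(s)m_i\big)>0$ for all $j$ and $s$.
- (ii) If $s\in U$, then for each $K_0\ge1$ there is $T_0$ such that every $\eta$-path with $|S(1)|\le K_0$ has $h_j^\top S(t)>e(t)$ for all $j$ and all $t\ge T_0$.
- (iii) If $s\notin U$, every $\eta$-path with $|S(1)-S^\circ|\le\eta$ has $h_{j_0}^\top S(t)<-e(t)$ for all $t$.

### C.1 Construction

For a linear form $L$, write $\sigma[L]$ for a relay that reads $L$, and let $\chi[L]=(1+\sigma[L])/2$. Each occurrence is a separate relay. Take the network of Proposition 1, and an integer $R\ge\max(100,2(2B)^5)$ with $|\ell_i|\le R/4$ on $[-1,2]^N$.

The remaining constants are rational and are chosen in the order $\Lambda,\gamma,K,M,\eta$. The numbers $\gamma,\eta$ are small, and the others are large.

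**Clock.** With $\omega=\frac{R+1}{2(R-1)}$, let

$$c_1'=\tfrac12\sigma[c_1]-\omega\sigma[c_2],\qquad c_2'=\tfrac12\sigma[c_2]+\omega\sigma[c_1].$$

Put $(v_0,v_1,v_2,v_3)=(c_1,c_2,-c_1,-c_2)$, with indices modulo $4$. *Tick $n$* is the time $t_n$ at which $v_{n+1}$ crosses zero with $v_n>0$. On the ideal cycle $\|c\|_1=t$ and $t_{n+1}=Rt_n$. Near $t_n$,

$$t-v_n=\frac{(t_n-t)_++R\,(t-t_n)_+}{R-1}.\tag{4}$$

**Pulses.** There are four banks $r^n\in\mathbb R^N$, indexed modulo $4$. For a linear form $L$ in $(t,r^{n-1})$, let $\dot L$ be its slope when every coordinate of $r^{n-1}$ falls at unit speed. Define

$$P_n[L]=\frac{\chi[\gamma L+v_n-t]}{\kappa_L},\qquad \kappa_L=\frac{\gamma}{\frac1{R-1}+\gamma\dot L}+\frac{\gamma}{\frac R{R-1}-\gamma\dot L}.$$

If $L$ has slope $\dot L$, then by (4) the relay is on for a time $\kappa_LL(t_n)_+$. So the pulse has integral $L(t_n)_+$.

With $\hat y=R(r^{n-1}/t-\mathbf 1)$, define the linear forms

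$$L^n_i=t\,\ell_i(\hat y),\qquad L^n_*=t(\hat y_N-\tfrac12).$$

Choose $\Lambda$ so that $|L^n_i|$, $|L^n_i-t|$ and $|L^n_*|$ are at most $(\Lambda-1)t$ whenever $|r^{n-1}|\le5Rt$. The *charging pulse* $P_n[\Lambda t]$ ideally starts at time $\nu t_n$, where $\nu=1/(1+\gamma\Lambda(R-1))$.

**Banks.** Let

$$(r^n_i)'=-\sigma[r^n_i]+\begin{cases}\frac{2R-\nu+s_i}{\Lambda}P_n[\Lambda t],& i\le k,\\[1mm] \frac{2R-\nu}{\Lambda}P_n[\Lambda t]+P_n[L^n_i]-P_n[L^n_i-t],& i>k.\end{cases}$$

The first term is an aligned relay, and it erases old contents. The parameter enters through the gains $g_j=1+s_i/(2R-\nu)$.

**Watchdog and latch.** Let

$$w'=1-10R^4\chi[c_1-t/2],$$

$$z'=\sigma[z]+K\Big(\chi[w]+\sum_{n,i,\pm}\chi[\pm r^n_i-4Rt]+\sum_nP_n[L^n_*]\Big).$$

The relay $\sigma[z]$ is $j_0$. We call $w$ and $\pm r^n_i-4Rt$ the *guards*. They detect a stalled clock and an overflowing bank.

**Release.** Add $M\chi[z-t/2]\,q$ to the velocity, where $q$ is a rational vector supported on $(c,r,w)$. Every form other than $z$ and $z-t/2$ involves these coordinates, so we can choose $q$ with $h_j^\top q\ne0$ for all of those forms. Where $h_j^\top q<0$, replace $(h_j,m_j)$ by $(-h_j,-m_j)$. This only relabels the two positions of the relay.

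### C.2 Proof of Proposition 2

Constants in $O(\cdot)$ may depend on $R,\Lambda,\gamma$, but not on $\eta$, $K_0$, $s$ or the path. We use repeatedly that $\chi\ge-\eta/2$.

**Step 1: Latching.** Let $\tau\le\infty$ be the first time at which $z\ge t/4$. Afterwards $z'\ge0.9$, so $z-t/2\ge t/4$ for $t\ge5\tau$. From then on the release is on. For large $M$, every other form $h_j^\top S$ then grows at rate at least $1$. The same comparison proves (i).

So (ii) follows once $\tau$ is bounded in terms of $s$ and $K_0$. Before $\tau$ the release is decided and off. Steps 2–5 concern this period.

**Step 2: Guards.** We have $z'\ge-2$, so $z\ge-3t$ for $t\ge K_0$. The speeds of $c,r,w$ do not depend on $K$. A guard that reaches $t/10$ at a time $t\ge K_0$ therefore keeps its relay on for a time proportional to $t$. For large $K$ this forces $\tau\le2t$. Hence

$$w\le t/10\quad\text{and}\quad|r|\le5Rt\qquad\text{on }[K_0,\tau/2].$$

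We may assume $\tau\ge8K_0$. Then $c_1(t_*)\ge t_*/4$ for some $t_*\le4K_0$, since otherwise $w'=1$ and $w(4K_0)\ge2K_0$.

**Step 3: The clock starts.** While $\|c\|_1\ge t/8$, at most one clock coordinate lies in $[-2\eta t,2\eta t]$. That coordinate moves in the direction of rotation at speed at least $\omega-(1+\eta)/2\ge1/R$. So the clock rotates, with $t_{n+1}\ge2t_n$, and it is undecided for a time $O(e(2t_n))$ around tick $n$. At all other times $\|c\|_1'=1$.

Summing a geometric series shows that $\|c\|_1-t$ stays within $O(\eta t)$ of its value at $t_*$. So $\|c\|_1\ge t/8$ persists. Also

$$Z(t):=\big|\,\|c(t)\|_1-t\,\big|=O(\eta t)$$

after a time $t'$ that is bounded in terms of $K_0$ and $\eta$.

Let $E_n$ be the supremum of $\eta+e+Z$ on $[t',2t_n]$, so that $E_n=O(\eta t_n)$. Then $t_n=Rt_{n-1}+O(E_n)$, and (4) holds up to $O(E_n)$.

**Step 4: The banks compute.** Since $|r|\le5Rt$, the pulses $P_n$ are decided and off outside a *window* $|t-t_n|\le2R\Lambda\gamma t_n$. Outside its windows, each coordinate of a bank moves at unit speed toward $[-e,e]$ and then stays there. A bank has size at most $6Rt_n$ when window $n$ ends, and its next window is near $R^4t_n$. So after one revolution, each bank begins its window in $[-e,e]^N$.

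Because $\gamma t>2e$, the charging pulse is on whenever another pulse of the bank is on or undecided. Likewise $P_n[L]$ is on whenever $P_n[L-t]$ is on or undecided. The difference $1/\kappa_L-1/\kappa_{L-t}$ is bounded uniformly in $\gamma$. So $P_n[L]-P_n[L-t]$ is bounded below uniformly in $\gamma$, while the charging rate is of order $1/\gamma$.

Each coordinate therefore rises above $e$ by time $\nu t_n+O(E_n)$, and erasure acts on it at unit rate from then on. Define $y_{n,i}=s_i$ for $i\le k$. For $i>k$, let $y_{n,i}$ be $1/t_n$ times the integral of $P_n[L^n_i]-P_n[L^n_i-t]$ over the window. For small $\gamma$ we have $y_{n,i}\ge-1$. After the window,

$$r^n_i(t)=(2R+y_{n,i})\,t_n-t+O(E_n).\tag{5}$$

This stays far above $e$ throughout window $n+1$. In that window $r^n$ thus falls at exactly unit speed, and each pulse $P_{n+1}[L]$ has integral $L(t_{n+1})_++O(E_{n+1})$.

By (5), $\hat y(t_{n+1})=y_n+O(E_{n+1}/t_{n+1})$. Since $\operatorname{sat}x=x_+-(x-1)_+$, we obtain

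$$y_{n+1}=G_s(y_n)+O(E_{n+1}/t_{n+1}).\tag{6}$$

From now on $y_n$ is within $O(\eta)$ of the unit cube. So $|L^n_i(t_n)|\le Rt_n/4$ at later ticks, and hence $|r|\le3Rt$.

For $n\equiv0\pmod4$, the relay $\chi[c_1-t/2]$ is on throughout $[t_n/2,t_n]$. This gives $w(t)\le w(1)-3t$ on $[t_n,t_{n+4}]$.

Consequently there is a time $t^\circ\ge1$, bounded in terms of $K_0$ and $\eta$, after which (5) and (6) hold and every guard is at most $-t$.

**Step 5: Errors decay.** After $t^\circ$, the only non-aligned relays that can be undecided are those of the clock, the pulses, and $\chi[c_1-t/2]$. Consider the part of $[t/2,t]$ after $t^\circ$, and remove intervals of length $O(e(t))$ around the ticks. On the rest, each of their forms is near zero only on boundedly many intervals. On each of these it is affine, with slope at least $1/(2R)$ in absolute value. So $W$ grows by $O(e(t))$ on this interval. The same holds for $Z$, which changes only while the clock is undecided.

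Let $A=\sup_{t^\circ\le u\le t}e(u)/u^{4/5}$. Dyadic summation gives, for $t^\circ\le u\le t$,

$$W(u)\le t^\circ+O(Au^{4/5}),\qquad Z(u)\le Z(t^\circ)+O(Au^{4/5}).$$

Definition 4 now yields $A\le\eta(1+t^\circ+O(A))$, so $A\le4\eta t^\circ$ for small $\eta$. The error in (6) is therefore

$$O\big(\eta\,t^\circ\,t_n^{-1/5}\big).\tag{7}$$

Clipping the $y_n$ to the unit cube changes this bound by a constant factor, so Proposition 1 applies.

**Step 6: Proof of (ii).** Let $s\in U$. The errors (7) tend to zero uniformly over the paths considered. By Proposition 1(a), either $\tau/2$ is reached or $y_{n,N}\ge3/4$ occurs by a time bounded in terms of $s$ and $K_0$. In the second case, the pulse $P_{n+1}[L^{n+1}_*]$ adds at least $Kt_{n+1}/5$ to $z\ge-3t$, which sets the latch. So $\tau$ is bounded.

**Step 7: Proof of (iii).** Let $S^\circ$ be the ideal state at time $1$ after a tick at $t_0=1/2$ that stored $y^\circ$:

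$$c_2=\tfrac{R}{2(R-1)},\quad c_1=1-c_2,\quad r^0_i=R-1+\tfrac12y^\circ_i,\quad r^1=r^2=r^3=0,\quad w=-10R^4,\quad z=-1.$$

A path starting within $\eta$ of $S^\circ$ has no transient. As long as $z<t/4$ and $|r|<5Rt$, Steps 3–5 apply with $t'=t^\circ=1$ and $y_0=y^\circ$. They give $|r|\le3Rt$ and $w\le-t$.

Since $t_n\ge\frac12(R/2)^n$ and $(R/2)^{1/5}\ge2B$, the errors (7) are at most $\xi(2B)^{-n}$ for small $\eta$. If $s\notin U$, Proposition 1(b) gives $y_{n,N}\le1/4$. Then $L^{n+1}_*\le-t/5$ throughout window $n+1$, so its pulse is decided and off.

Hence $z'=-1$, and neither bound $z<t/4$ nor $|r|<5Rt$ is ever reached. So $z(t)\le-t+\eta<-e(t)$ for all $t$. ∎

## Appendix D. Proof of Theorem 2

Take the system, $S^\circ$ and $\eta$ from Proposition 2. We write $\mathbf e_i$ for coordinate vectors.

### D.1 The Bandit

**Holding relays.** The learner starts from zero, so it must first be steered to $S^\circ$. Add a coordinate $\zeta$ with zero velocity. For each original coordinate $i\ne0$ and each sign, add the velocity term

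$$\mp H\big(1-\chi[\zeta\mp(S_i-S_i^\circ t)]\big)\mathbf e_i.$$

Choose $H$ so large that, when $\zeta=0$ and all $|\sigma_j|\le2$, the distance $|S_i-S^\circ_it|$ falls at rate at least $1$ whenever these two relays are decided. When $\zeta/t$ is large, the added terms vanish.

Let $K_0\ge1$ bound the speed of the extended system, and put $K_1=K_0+|S^\circ|+1$. Let $d$ be its dimension.

**Contexts.** The actions are $\sigma=\pm1$. Fix a small rational $\lambda\in(0,1)$. Take the following equally likely contexts, $n_0$ in all.

| Purpose | Features | Mean rewards |
|---|---|---|
| Non-aligned relay $j$ (a pair $x_\pm$) | $\pm m_j+\sigma\lambda h_j$ | $\sigma(g_j(s)+\lambda)$ at $x_+$, and $\sigma\lambda$ at $x_-$ |
| Aligned relay with $m_j=\kappa_jh_j$ | $\sigma h_j$ | $\sigma+\kappa_j$ |
| Padding ($4d$ pairs $x_\pm$) | $\pm q_l+\sigma\lambda\mathbf e_0$ | $\sigma\lambda\pm\beta_l(s)$ |
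| Trigger | $\sigma\mathbf e_\zeta$ | $\sigma$ |

Action $+1$ is uniquely optimal everywhere. In each context, $\phi(x,+1)-\phi(x,-1)$ is a positive multiple of $h_j$, $\mathbf e_0$ or $\mathbf e_\zeta$. We say that the context *reads* this vector.

If a pair plays $\sigma_\pm$, the contributions to $\sum\phi\mu$ are as follows.

- A non-aligned relay contributes $[g_j\sigma_++\lambda(\sigma_+-\sigma_-)]m_j+\lambda(g_j+2\lambda)h_j$.
- An aligned relay contributes $\sigma m_j+h_j$.
- A padding pair contributes $2\beta_lq_l+2\lambda^2\mathbf e_0+\lambda(\sigma_+-\sigma_-)(q_l+\beta_l\mathbf e_0)$.
- The trigger contributes $\mathbf e_\zeta$.

The sum $\sum\phi\phi^\top$ depends on the actions only through terms of size $O(\lambda|\sigma_+-\sigma_-|)$. When all pairs agree it equals $\Sigma_\lambda+2\sum_lq_lq_l^\top$, where $\Sigma_\lambda$ does not involve the $q_l$.

Fix a rational $\kappa$ with $\kappa I-\Sigma_\lambda\succeq I$ for all $\lambda\in(0,1)$. By $LDL^\top$ factorization and Lagrange's four-square theorem, there are $4d$ rational vectors with $2\sum_lq_lq_l^\top=\kappa I-\Sigma_\lambda$.

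For any vector $y$, the choice $\beta_l=q_l^\top(\kappa I-\Sigma_\lambda)^{-1}y$ gives $2\sum_l\beta_lq_l=y$. Use this to make the action-independent part of $\sum\phi\mu$ equal to the constant term $b(s)$ of the extended system. The $\beta_l$ are affine in $s$, and $q_l,\beta_l$ are bounded uniformly in $\lambda$.

Every policy now has $n_0\Sigma(\alpha)=\kappa I+O(\lambda)$. So the features are diverse for small $\lambda$.

**The rare context.** Split the trigger into two contexts with the same features. One of them has a small probability $p$ and mean reward $\sigma(1+\Xi/(n_0p))$. Let $N_t$ count its occurrences, and let $\tau$ be the first of them. Its effect on $n_0\sum_{u\le t}\phi_uY_u$ is to add $J_t\mathbf e_\zeta$, where $J_t=\Xi N_t/p$, whatever the actions.

There is $C_\delta\ge1$, independent of $p$, such that with probability at least $1-\delta/2$,

$$C_\delta^{-1}\le N_t/(pt)\le C_\delta\qquad\text{for all }t\ge\tau.\tag{8}$$

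To see this, fix a large $a$ and apply Chebyshev's inequality at the times $\lceil2^ia/p\rceil$, $i\ge0$. With probability $1-O(1/a)$, the ratio lies in $[1/5,5]$ from the first of these times on, and also $\tau\ge1/(ap)$. In between, $1\le N_t\le6a$. This gives (8).

Set $\Xi=C_\delta K_1$, rounded up to an integer. Under $\pi^*\equiv+1$,

$$\kappa\,\theta(\pi^*)=b(s)+\sum_jg_j(s)m_j+\Xi\mathbf e_\zeta.$$

By Proposition 2(i) and the choice of $\Xi$, every context reads a positive value. So $\pi^*$ is uniquely greedy for $\theta(\pi^*)$.

Finally, scaling the features to have norm at most one only changes $\rho$ and $C$ in Definition 1. So we may ignore this normalization.

### D.2 Every Learner Follows an $\eta$-Path

Let $\bar\sigma_x(t)$ be the mean action at $x$ under the policy $\beta(t)$ of Appendix A. For an aligned relay set $\sigma_j=\bar\sigma_x$. For a non-aligned one set

$$\sigma_j=\bar\sigma_++(\lambda/g_j)(\bar\sigma_+-\bar\sigma_-).$$

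Then $|\sigma_j|\le1+2\lambda$. Let $S$ solve the extended equation (3) with these $\sigma_j$ and $S(0)=0$. Thus $S_0=t$, $S_\zeta=0$ and $|S(t)|\le K_0t$. Let $I_t$ count the rounds up to $t$ in which $\bar\sigma_+\ne\bar\sigma_-$ for some pair.

Apply the argument of Lemma 1 with the term $J_t\mathbf e_\zeta$ removed. Its constants then do not depend on $p$ or $s$. On $\mathcal G(t_1)$, for $t\ge t_1$,

$$n_0V_t=\kappa tI+O(\lambda I_t)+O^*(t^{3/4}),$$

$$n_0\sum_{u\le t}\phi_uY_u=S(t)+J_t\mathbf e_\zeta+O(\lambda I_t)+O^*(t^{3/4}).$$

Constants in $O$ do not depend on $\lambda,C,p,s$. Those in $O^*$ may depend on $\lambda$ and $C$, but not on $p$ or $s$.

Suppose also that $J_t\le\Xi C_\delta t$ for $t\ge t_1$. For small $\lambda$ and large $t_1$ we can invert $V_t$, which gives

$$\kappa t\,\hat\theta_t=S(t)+J_t\mathbf e_\zeta+O(\lambda I_t)+O^*(t^{3/4}).$$

The tolerance in (1) is $O^*(t^{-1/4})$. So there is a function

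$$e(t)=C_1\lambda I_t+C_2t^{3/4},\qquad C_1=O(1),\quad C_2=O^*(1),$$

with the following property for $t\ge t_1$. *If a context reads $h$ and $|h^\top(S(t)+J_t\mathbf e_\zeta)|>e(t)$, its only non-exploratory action is the sign of $h^\top(S(t)+J_t\mathbf e_\zeta)$.*

Fix $\lambda$ with $\max(C_1,1)\lambda\le\eta/2$. This fixes the features, independently of $C$. Take $t_1$ so large that $C_2t_1^{-1/4}\le\eta/2$. Then $e(t)\le\eta t$, so $\bar\sigma=1$ in all padding contexts after $t_1$.

Now let $t_0\ge t_1$ be an integer such that $J_t\ge K_1t$ for all $t\ge t_0$. After $t_0$, the holding and trigger contexts have $\bar\sigma=1$, so the holding terms vanish. A pair can then disagree in a round only if its relay is undecided throughout that round.

Drop the coordinate $\zeta$ and rescale: $\tilde S(u)=S(t_0u)/t_0$ and $\tilde e(u)=e(t_0u)/t_0$. With $W$ computed along $\tilde S$, we have $I_{t_0u}\le t_0(1+W(u))$. Therefore

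$$\tilde e(u)\le\tfrac\eta2(1+W(u))+\tfrac\eta2u^{3/4}\le\eta\big(u^{4/5}+W(u)\big).$$

So $\tilde S$ is an $\eta$-path of the original system, with $|\tilde S(1)|\le K_0$.

### D.3 Regret

**Part (b).** Given $C$, fix $t_1$ as above and large enough that $\mathbb P(\mathcal G(t_1))\ge1-\delta/2$. Choose a rational $p<1/n_0$ with $1/(C_\delta p)\ge K_1t_1$. Work on the intersection of $\mathcal G(t_1)$ and (8), which has probability at least $1-\delta$.

Evaluating (8) at $\tau$ gives $\tau\ge K_1t_1$. On $[t_1,\tau)$ we have $J_t=0$. So each $|S_i-S_i^\circ t|$ falls at rate at least $1$ while it exceeds $e(t)$. It starts at no more than $(K_1-1)t_1$, and $e$ is nondecreasing. Hence

$$|S(\tau)-S^\circ\tau|\le e(\tau)\le\eta\tau.$$

By (8) we may take $t_0=\tau$. If $s\notin U$, Proposition 2(iii) shows that after $\tau$, every non-exploratory action in the context of relay $j_0$ is $-1$. That context has probability $1/n_0$ and gap $2$. Since $\epsilon_t\to0$, the martingale strong law gives $\liminf_T\mathrm{Reg}_T/T\ge2/n_0$ almost surely on this event.

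**Part (a).** Keep this $p$, let $s\in U$, and take any least-squares learner. Let $t_1$ be a large integer. By Lemma 1 and Hoeffding's inequality, with probability $1-O(e^{-c\sqrt{t_1}})$ the event $\mathcal G(t_1)$ occurs and the bounds in (8) hold for all $t\ge t_1$. Take $t_0=t_1$.

By Proposition 2(ii), every non-exploratory action after time $T_0t_1$ is $+1$, where $T_0$ does not depend on $t_1$. So round $t$ has a suboptimal non-exploratory action with probability $O(e^{-c\sqrt{t/T_0}})$. Summing over $t$ and adding the exploratory rounds gives

$$\mathbb E\,\mathrm{Reg}_T=O\Big(1+\sum_{t\le T}\epsilon_t\Big).\qquad∎$$
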